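# Competition between synaptic depression and facilitation makes threshold-driven attractor networks programmable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what short-term depression and facilitation can do in a Hebbian network of $N$ binary neurons that stores $P\simeq\alpha N$ random patterns, each with $N/2$ active neurons. The weights, self-couplings included, are fixed, and all synapses have the same parameters. Besides the cue, the only input is a time-dependent threshold, common to all neurons and independent of the patterns. For slow facilitation and low noise we prove two results. (*i*) At any load, a suitable threshold waveform makes the spike counts reproduce, to any accuracy as $N\to\infty$, any finite algorithm that alternates multiplication by the weight matrix with bounded Lipschitz single-neuron operations. (*ii*) For every $\alpha<1$, an explicit periodic waveform corrects a small fixed fraction of errors in the cue and then recalls the pattern once per cycle, with arbitrarily small error. Recall is exact if the parameters are scaled polynomially with $N$. If depression is removed, then at every $\alpha>0$ the recall error from a randomly corrupted cue, at positive temperature and after any fixed number of steps, exceeds a positive bound that does not depend on the waveform.

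## 1 Introduction and model

A network with Hebbian weights retrieves each memory against the crosstalk of all the others (Hopfield, 1982). With static synapses, exact recall is limited to of order $N/\log N$ patterns (McEliece et al., 1987), and recall with a residual error to about $0.138N$ (Amit et al., 1985). Real synapses, however, depress and facilitate while retrieval is under way (Tsodyks et al., 1998), and this can make the activity switch between attractors (Pantic et al., 2002). Torres et al. (2007) studied the competition between the two mechanisms at vanishing load. They found that facilitation gives more accurate retrieval during short intervals, and suggested that it improves the storage capacity.

Mean-field calculations for stationary states have found no gain over static synapses. Depression lowers the capacity (Bibitchkov et al., 2002; Torres et al., 2002), and facilitation can at best restore the value $0.138$ (Mejias and Torres, 2009). Retrieval with errors is possible at higher loads, either transiently (Gardner et al., 1987; Clark, 2025) or with additional associative plasticity (Hara and Kabashima, 2026). Error-free recall at extensive load has been obtained by changing the model. The projection rule reaches $\alpha=1$ with nonlocal weights (Kanter and Sompolinsky, 1987). Nonmonotonic neurons reach $\alpha\approx0.4$ with Hebbian weights, according to simulations and partly heuristic theory (Morita, 1993; Yoshizawa et al., 1993; Shiino and Fukai, 1993).

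In this paper we ask how much the network of Torres et al. (2007) can extract from its weights if its overall excitability varies in time. We show that, with slow facilitation and low noise, it can imitate *any* finite retrieval scheme in which neurons with bounded Lipschitz responses and arbitrary memory communicate through the same weights (Theorem 1). The scheme is selected by a single scalar signal. This differs from the universality theorem of Maass and Sontag (2000), where the weights and synapses of a feedforward network are fitted to the task. We then give a short periodic signal that sustains arbitrarily accurate recall from good cues at every $\alpha<1$ (Theorem 2). Finally, we show that the signal cannot achieve this without depression (Theorem 3).

The mechanism is the competition itself. Facilitation keeps a record of past spikes, which a nonspecific input can read, as in Mongillo et al. (2008). A rested synapse with release fraction $F$ transmits $F$ at a first spike and about $F(1-F)$ at a second one. For $F>1/2$, more facilitation therefore gives a larger first response and a *smaller* second response (compare Dobrunz and Stevens, 1997). The record can thus be read with either sign.

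Let us consider an even number $N$ of neurons $s_i\in\{0,1\}$. The patterns $\xi^1,\dots,\xi^P$ are independent and uniform among the binary vectors with exactly $N/2$ ones, and $P/N\to\alpha\in(0,\infty)$. Let $\Xi$ be the $N\times P$ matrix with columns $\epsilon^\nu=2\xi^\nu-\mathbf 1$. The covariance rule gives the weights
$$
W=\Xi\Xi^{\mathsf T}/N,\qquad W\mathbf 1=0,\qquad W_{ii}=P/N. \tag{1}
$$
As in the equations of Torres et al. (2007), the diagonal is kept. The local fields are
$$
h(t)=Wy(t),\qquad y_j=F_jx_js_j,\qquad F_j=U+(1-U)u_j,
$$
and the depression and facilitation variables obey
$$
x_j(t+1)=x_j(t)+\frac{1-x_j(t)}{\tau_{\rm rec}}-F_j(t)x_j(t)s_j(t), \tag{2}
$$
$$
u_j(t+1)=u_j(t)-\frac{u_j(t)}{\tau_{\rm fac}}+U[1-u_j(t)]s_j(t). \tag{3}
$$
Here $0<U<1$ and $\tau_{\rm rec},\tau_{\rm fac}\ge1$, so that $x_j,u_j$ stay in $[0,1]$. All neurons are updated in parallel:
$$
s_i(t+1)=\mathbb 1\Big\{h_i(t)-\theta(t)+I(t)c_i+\tfrac T4\zeta_i(t)>0\Big\}. \tag{4}
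$$
The $\zeta_i(t)$ are independent standard logistic variables, so that a net input $h$ gives the usual firing probability $\frac12[1+\tanh(2h/T)]$. The vector $c\in\{\pm1\}^N$ is the *cue*. The deterministic sequence $(\theta(t),I(t))$, with $I(t)\geq0$, is the *drive*. It never depends on the patterns or on the cue. Unless otherwise stated, the network starts at rest: $s=0$, $x=1$, $u=0$.

We allow three limiting kinds of step. In a *ping* ($\theta=-\infty$) all neurons fire. In a *silent step* ($\theta=+\infty$) none does. In a *cue step* ($I=+\infty$) exactly those with $c_i=1$ fire. In our constructions $I=0$ outside cue steps. A *pause* consists of $L\geq1$ silent steps. By (2), after a pause
$$
0\le 1-x_j\le(1-1/\tau_{\rm rec})^L. \tag{5}
$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Phi$ for the standard normal distribution function. "With high probability" refers to $N\to\infty$.

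## 2 Mean-field solution

We first collect the properties of the weights that will be needed. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

**Lemma 1.**

(a) *The matrix $\Xi$ can be coupled, column by column, to a matrix $X$ of independent uniform signs so that $\|\Xi-\Pi X\|/\sqrt N\to0$ in probability. In particular, $\|\Xi\|\le(2+\sqrt\alpha)\sqrt N$ with high probability.*

(b) *For every $\delta>0$ there is $p_0>0$ such that, with high probability, all principal submatrices of $W-\alpha\,\mathrm{Id}$ of size at most $p_0N$ have norm at most $\delta$.*

(c) *If $\alpha<1$, there is $\lambda=\lambda(\alpha)\in(0,1]$ such that, with high probability, $\sum_i|(\Xi z)_i|\ge\lambda N|z|$ for all $z\in\mathbb R^P$.*

*Proof.* (a) If the column $X^\nu$ has sum $S_\nu$, flip $|S_\nu|/2$ of its entries, chosen uniformly among those of the majority sign. The result is balanced and exchangeable, so we may take it as $\epsilon^\nu$. The vector $D_\nu=\Pi(\epsilon^\nu-X^\nu)$ is exchangeable, has zero sum, and satisfies $|D_\nu|^2\le2|S_\nu|$. Hence
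$$
\mathbb E D_\nu D_\nu^{\mathsf T}=\frac{\mathbb E|D_\nu|^2}{N-1}\,\Pi\preceq\frac{2\sqrt N}{N-1}\,\Pi .
$$
With high probability $|S_\nu|\le N^{2/3}$ for all $\nu$. For independent positive semidefinite $N\times N$ matrices $A_\nu$ of norm at most $b$, the matrix Chernoff bound gives $\mathbb E\|\sum A_\nu\|\le C(\|\sum\mathbb EA_\nu\|+b\log N)$ (Tropp, 2012). Applied to $D_\nu D_\nu^{\mathsf T}\mathbb 1\{|S_\nu|\le N^{2/3}\}$, this bound is $O(N^{2/3}\log N)=o(N)$, which proves the first claim. The second follows from the standard fact that $\|X\|/\sqrt N\to1+\sqrt\alpha$.

(b) By the restricted isometry property of sign matrices (Baraniuk et al., 2008), if $p_0$ is small then, with high probability, $\big||X^{\mathsf T}a|^2/N-\alpha\big|\le\delta/2$ for all unit vectors $a$ with at most $p_0N$ nonzero entries. For such vectors $|\Pi a-a|\le\sqrt{p_0}$. By (a), $|\Xi^{\mathsf T}a-X^{\mathsf T}a|\le(C\sqrt{p_0}+o(1))\sqrt N$, and it suffices to decrease $p_0$.

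(c) Let $\tilde X$ be an $N\times(P+1)$ matrix of independent signs. For any fixed set of at least $(1+\alpha)N/2$ rows, the corresponding submatrix has smallest singular value at least $c_1\sqrt N$, except with probability $e^{-c_2N}$ (Rudelson and Vershynin, 2009, Theorem 1.1). For small $b>0$, a union bound gives this for all ways of deleting $\lfloor bN\rfloor$ rows.

Given $w=\tilde Xz$, delete its $\lfloor bN\rfloor$ entries of largest modulus. The others have modulus at most $\|w\|_1/(bN)$, so
$$
c_1^2N|z|^2\le\|w\|_1^2/(bN).
$$
The same inequality holds for $[\mathbf 1,X]$, which has the law of $\tilde X$ once its rows are multiplied by independent signs. Since $\Pi Xz=Xz-a\mathbf 1$ for some scalar $a$, we obtain $\|\Pi Xz\|_1\ge c_1\sqrt b\,N|z|$. Now use (a). ∎

We next describe the limit $N\to\infty$ at fixed time, for an arbitrary drive. It will be used for the lower bounds of Theorem 3. Take a *random cue*, obtained from $\epsilon^1$ by flipping each entry independently with probability $\rho\in(0,1/2]$.

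Define the *soft network* by replacing the step function in (4) with a smooth nondecreasing function equal to $0$ below $-\vartheta$ and to $1$ above $\vartheta$. For $T>0$ it approximates the binary network. Indeed, run both with the same noise. Let $d_t$ be the expectation of $N^{-1}\sum_i\sum_{r\le t}|s_i(r)-s_i^{\rm soft}(r)|$ on the event $\|W\|\le(2+\sqrt\alpha)^2$. The two updates of neuron $i$ differ only if $T\zeta_i(t)/4$ falls in an interval, determined by the past, of length at most $|h_i-h_i^{\rm soft}|+2\vartheta$. Since $y_i$ is a Lipschitz function of the spike train,
$$
d_0=0,\qquad d_{t+1}\le d_t+C_t(\sqrt{d_t}+\vartheta)/T. \tag{6}
$$
Thus $d_t\to0$ as $\vartheta\to0$, uniformly in $N$.

Consider now a single soft neuron with a uniform sign $\epsilon$, a cue $c$ that equals $-\epsilon$ with probability $\rho$, its own noise $\zeta$, and the field
$$
h(t)=\epsilon\,m(t)+Z(t)+\alpha\sum_{r\le t}B(t,r)\,[y(r)-\mathbb Ey(r)]. \tag{7}
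$$
Here $Z$ is a centred Gaussian process with covariance $\Sigma$, independent of $(\epsilon,c,\zeta)$, and
$$
\begin{gathered}
m(t)=\mathbb E[\epsilon y(t)],\qquad Q(t,r)=\operatorname{Cov}(y(t),y(r)),\qquad R(t,r)=\mathbb E\frac{\partial y(t)}{\partial Z(r)},\\
B=(\mathrm{Id}-R)^{-1},\qquad \Sigma=\alpha BQB^{\mathsf T}.
\end{gathered}\tag{8}
$$
The derivative is taken through the recursion, with the deterministic coefficients held fixed. Since $y(t)$ depends only on fields before time $t$, the matrix $R$ is strictly lower triangular, and (7)–(8) define the process recursively. These equations have the familiar form of dynamical mean-field theory (Gardner et al., 1987; Hara and Kabashima, 2026).

**Lemma 2.** *Fix the parameters, the drive and $t$. In the soft network with a random cue, the average over $i$ of any smooth function of $(\epsilon_i^1,s_i(1),\dots,s_i(t))$ converges in probability to its expectation under (7)–(8).*

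*Proof.* We use the following result of Han (2025, Definition 2.3 and Theorems 2.2 and 2.4). Let $A$ be a symmetric $n\times n$ matrix such that the entries of $\sqrt nA$ on and above the diagonal are independent, centred and uniformly subgaussian, with arbitrary variances. Let $z^t=Af^t$. Here $f_k^t$ is a function of the earlier values $z_k^r$, whose value at $0$ and first three derivatives are uniformly bounded. Then, for fixed $t$, averages over $k$ of test functions with the same regularity differ by $o(1)$ in probability from their expectations under
$$
z_k^t=Z_k^t+\sum_{r<t}\Big(\sum_l\mathbb EA_{kl}^2\;\mathbb E\frac{\partial f_l^t}{\partial Z_l^r}\Big)f_k^r,\qquad
\mathbb EZ_k^tZ_k^r=\sum_l\mathbb EA_{kl}^2\;\mathbb Ef_l^tf_l^r,
$$
where $Z_k$ is a centred Gaussian process.

Let $X'$ consist of columns $2,\dots,P$ of $X$. Consider auxiliary soft neurons with outputs $\hat y$ and fields
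$$
\hat h(t)=\epsilon^1m(t)+X'\hat M(t)/\sqrt N,\qquad \hat M(t)=X'^{\mathsf T}[\hat y(t)-\mathbb Ey(t)\mathbf 1]/\sqrt N,
$$
where $m(t)$ and $\mathbb Ey(t)$ are the constants of (7)–(8). Conditionally on $\epsilon^1,c,\zeta$, this is an iteration of the above type. The matrix $A$ has off-diagonal blocks $X'/\sqrt N$ and $X'^{\mathsf T}/\sqrt N$, which are used in alternate steps.

By the law of large numbers and induction on $t$, the coefficients converge. On the pattern coordinates the limit is $\hat M=Z'+R\hat M$, with $Z'$ of covariance $Q$, so that $\hat M=BZ'$. On the neuron coordinates the Gaussian term therefore has covariance $\alpha BQB^{\mathsf T}$, and the memory kernel is $\alpha B$. This is (7).

In particular, $\epsilon^1\cdot\hat y(t)/N\to m(t)$, the mean entry of $\hat y(t)$ tends to $\mathbb Ey(t)$, and the mean entry of $X'\hat M(t)/\sqrt N$ tends to $0$. Lemma 1(a) then gives $|W\hat y(t)-\hat h(t)|=o(\sqrt N)$. Since $\|W\|$ is bounded and the outputs are Lipschitz in the past fields, induction gives $|h(t)-\hat h(t)|=o(\sqrt N)$. ∎

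## 3 Main results

A *local algorithm* is a finite list of Lipschitz functions $Y_t:\mathbb R^{t+1}\to[-1,1]$, $0\le t\le t_*$. Given $W$ and a cue, it computes
$$
v_i^t=Y_t(c_i,g_i^0,\dots,g_i^{t-1}),\qquad g^t=Wv^t, \tag{9}
$$
and returns $v^{t_*}$. This is a bounded version of the general first-order methods of Celentano et al. (2020). It includes discrete-time analogue networks with any bounded Lipschitz transfer function, monotonic or not, as well as message-passing schemes with memory terms. Let $k_i(t)$ be the number of spikes of neuron $i$ before time $t$.

**Theorem 1.** *Fix $\alpha>0$, $\tau_{\rm rec}\ge1$, a local algorithm and $\Delta>0$. If $U$ is small enough, and then $\tau_{\rm fac}$ is large enough and $T>0$ small enough, there are a drive, a time $t_1$ and a constant $C_0$, all independent of $N$, with the following property. With high probability, simultaneously for all cues,*
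$$
|Uk_i(t_1)-C_0-v_i^{t_*}|\le\Delta
$$
*for all but $\Delta N$ neurons.*

Define the *level* of a neuron as $q_i=(1-U)^{k_i+1}$. By (3),
$$
|F_i(t)-(1-q_i(t))|\le t/\tau_{\rm fac}. \tag{10}
$$
We shall use the level as a register, acted on by two operations. Parameters are chosen in the following order: $U$ small, then $L$ large, then $\tau_{\rm fac}$ large and $T$ small. The duration of each operation will not depend on $\tau_{\rm fac}$ or $T$. By (5) and (10), we may therefore assume that $F_i=1-q_i$ at all times and $x_i=1$ after each pause, up to uniform errors as small as we wish.

The next two lemmas are understood in this regime. They hold on events of high probability that depend only on $W$ and the noise, whatever the levels at the start of the operation.

**Lemma 3 (rewriting).** *Let $0<a<b\le1/4$, $a'>0$ and $\mu>0$, and let $f:[a,b]\to[a',a/2]$ be any function. There is a segment of drive with the following effect, apart from $\mu N$ exceptional neurons. Each neuron with initial level $q\in[a,b]$ ends within $\mu$ of $f(q')$, for some $q'\in[a,b]$ with $|q'-q|\le\mu$.*

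*Proof.* When few neurons are active, the field of each is dominated by its own output. We use this to let neurons test their own levels, a small random sample at a time.

Choose $J$ so that $w=(b-a)/J\le\min(\mu/4,a/8)$, and put $q^j=b-jw$ for $1\le j\le J$. Choose $H$ with $Je^{-H}<\mu/4$, and $n_*>4J(H+1)/\mu$. These numbers do not depend on $U$.

A rested neuron of level $q$ that fires twice in succession transmits first $1-q$ and then
$$
\varphi(q)=q\,[1-(1-U)q].
$$
The function $\varphi$ is strictly increasing on $[0,1/4]$. After any spike, (2) gives $x\ge\min(1-F,1/\tau_{\rm rec})$. Hence, while the level is in $[a'/2,1/4]$, every spike of a burst that follows a pause transmits at least $y_0=\frac12\min(a'/2,1/\tau_{\rm rec})$.

The segment consists of $J$ sweeps, each of $\lceil H/p\rceil$ rounds, where $p$ is chosen below. A round of sweep $j$ consists of:

1. a pause;
2. one step with $\theta=\frac T4\log\frac{1-p}p$, in which the field vanishes, so that each neuron fires ("is sampled") independently with probability $p$;
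3. one step with $\theta=\alpha y_0/2$;
4. one step with a positive threshold that strictly separates the values $\alpha\varphi(q)$ at the possible levels $q\in(q^j-w,1/4]$ from those at the possible levels $q\le q^j-w$;
5. $\lceil U^{-1}\log(q^j/f(q^j))\rceil$ steps with $\theta=\alpha y_0/2$.

The threshold in item 4 exists because the levels are powers of $1-U$.

Suppose first that, in items 3–5, $h_i=\alpha y_i$ and there is no noise. An unsampled neuron stays silent. A sampled neuron fires twice. If its level exceeded $q^j-w$, it goes on to fire a burst, which multiplies the level by $(1+O(U))f(q^j)/q^j$. Otherwise it stops.

By Markov's inequality and the law of large numbers, all but $\mu N/2$ neurons are sampled at least once in every sweep and at most $n_*$ times altogether. Take such a neuron, with initial level $q\in[a,b]$. Spikes outside bursts change its level by $O(n_*U)$, which is negligible compared with $w$ and $a'$. It must therefore burst by sweep $J$.

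If its first burst is in sweep $j$, its level at that moment lies in $(q^j-w,q^j+w]$, because either $j=1$ or it did not burst in sweep $j-1$. Hence $|q-q^j|\le2w$. After the burst its level stays within $w$ of $f(q^j)$ and above $a'/2$. Since $a/2+w<a-w$, it never bursts again. This is the required behaviour, with $q'=q^j$.

It remains to bound the effect of crosstalk and noise. For fixed $U$, all the threshold comparisons above have a margin $d>0$ that does not depend on $p$. Take $L$ and $\tau_{\rm fac}$ so large that the errors due to (5) and (10) use at most a third of this margin. Call neuron $i$ *disturbed* at a step of items 3–5 if $|h_i-\alpha y_i|>d/3$ or $T|\zeta_i|/4>d/3$. A neuron that is never disturbed behaves as described. Moreover, a silent neuron of any level can start firing in items 3–5 only if it is disturbed.

Take $p\le p_0(\delta)/4$ in Lemma 1(b), and suppose that at most $3pN$ neurons are active. Any set $S$ of at most $pN$ neurons with $|h_i-\alpha y_i|>d/3$ satisfies
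$$
(d/3)^2|S|\le\delta^2|y|^2\le3\delta^2pN.
$$
Given $\beta\in(0,1)$, we can thus choose $\delta$, then $p$, then $T$, so that at most $\beta pN$ neurons are disturbed at any such step.

Let $n$ bound the number of steps in items 3–5. It does not depend on $p$. With high probability each sample has size at most $2pN$. If $n\beta\le1$, induction shows that at most $3pN$ neurons are active throughout each round. The number of neurons ever disturbed is then at most $J(H+1)n\beta N$, which is below $\mu N/2$ for small $\beta$. ∎

Let $\chi(g)=1/(1+e^{-g})$.

**Lemma 4 (measuring).** *Let $0<\kappa<1$. There is a segment of drive that takes any initial levels $q$ to levels $q^{\rm new}$ such that, for all but $O(\kappa^{1/4})N$ neurons,*
$$
\log q_i^{\rm new}=\log q_i-\kappa\big[1+\chi(-(Wq)_i)+O(\kappa^{1/4})\big].
$$
*The implied constants depend only on $\alpha$.*

*Proof.* Take $U\le\kappa^2$ and $n=\lfloor\kappa/U\rfloor$. For $l=1,\dots,n$, apply a pause, a ping, and a step with threshold $\chi^{-1}(l/(n+1))$.

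No level changes by more than $2\kappa$ during the segment. Put $g=-Wq$. Since $W\mathbf 1=0$, the field after the $l$th ping, noise included, is $g+e^l$ with $|e^l|\le C\kappa\sqrt N$. Neuron $i$ then fires if and only if $\chi(g_i)>l/(n+1)$, unless
$$
|\chi(g_i)-l/(n+1)|\le\sqrt\kappa\qquad\text{or}\qquad|e_i^l|>\sqrt\kappa .
$$
These exceptions form a fraction $O(\sqrt\kappa)$ of the pairs $(i,l)$. If $n_i$ counts the spikes of neuron $i$ outside the pings, the average over $i$ of $|n_i/n-\chi(g_i)|$ is therefore $O(\sqrt\kappa)$. The claim follows from Markov's inequality and $q_i^{\rm new}=(1-U)^{n+n_i}q_i$. ∎

*Proof of Theorem 1.* Put $D_i^t=(c_i,g_i^0,\dots,g_i^{t-1})$. We prove the following statement by induction on $t\le t_*$.

> There is an interval $[a_t,b_t]\subset(0,1/4]$ with this property. For every $\Delta>0$ there are a finite sequence of operations and a continuous decoder $\Psi:[a_t,b_t]\to\mathbb R^{t+1}$, independent of $N$, $W$ and $c$, such that afterwards all but $\Delta N$ neurons satisfy $q_i\in[a_t,b_t]$ and $|\Psi(q_i)-D_i^t|\le\Delta$.

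For $t=0$, apply $\lceil U^{-1}\log4\rceil$ pings and then $\lceil U^{-1}\log2\rceil$ cue steps. The levels are $1/8+O(U)$ or $1/4-O(U)$, according to $c_i$. Take $[a_0,b_0]=[1/10,1/4]$ and an affine decoder.

For the inductive step, write $a=a_t$ and apply the statement for $t$ with a much smaller tolerance $\Delta'$. Implied constants below do not depend on $\Delta'$. Partition $[a_t,b_t]$ into finitely many intervals, on the $j$th of which $\Psi$ is within $\Delta'$ of a constant $\Psi_j$. Choose *distinct* numbers
$$
f_j=\frac a4+\frac a{16}Y_t(\Psi_j)+O(\Delta')\in[a/8,a/2],
$$
and let $f$ be the corresponding step function. Choose $\kappa\le\Delta'$ so small that the intervals $[e^{-3\kappa}f_j,f_j]$ are disjoint. Choose $\mu\le\kappa^2$ so small that $\Psi$ varies by at most $\Delta'$ over distances $\mu$.

Apply Lemma 3. All but $O(\Delta')N$ neurons now have a level within $\mu$ of some $f_j$ with $|\Psi_j-D_i^t|\le3\Delta'$. For these neurons, $q_i=a/4+av_i^t/16+O(\Delta')$. All other levels lie in $[0,1]$. By (1) and Lemma 1(a),
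$$
|Wq-ag^t/16|=O(\sqrt{\Delta'N}).
$$
Next apply Lemma 4. All but $O(\Delta'^{1/4})N$ neurons then satisfy
$$
\kappa^{-1}\log(f_j/q_i)-1=\chi(-ag_i^t/16)+O(\Delta'^{1/4}). \tag{11}
$$
In particular $q_i\in[e^{-3\kappa}f_j,f_j]$. The new level thus determines $j$, and hence $D_i^t$ to within $3\Delta'$.

Since $|g^t|=O(\sqrt N)$, there is $G=G(\Delta)$ such that $|g_i^t|\le G$ for all but $\Delta N/2$ neurons. Clip the left side of (11) to $\chi([-aG/16,aG/16])$ and invert $\chi$. For those of these neurons that satisfy (11), this recovers $g_i^t$ with an error that vanishes as $\Delta'\to0$. We have now defined a continuous decoder on finitely many disjoint closed intervals. Extending it continuously to $[a_{t+1},b_{t+1}]=[a/16,a/2]$ completes the induction.

Finally, use the statement for $t_*$ with a small tolerance, and apply Lemma 3 with a small $\mu$ and
$$
f(q)=\frac{a_{t_*}}8\exp[-Y_{t_*}(\Psi(q))].
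$$
For levels bounded away from $0$ we have $-\log q_i=Uk_i+O(U)$. The theorem follows with $C_0=\log(8/a_{t_*})$. Only finitely many operations were used, and their data $f,\mu,\kappa$ were fixed before $U$, so one choice of parameters serves for all of them. ∎

The drive of Theorem 1 is long, and the conclusion concerns a finite time. For memory retrieval there is a much simpler drive, which also keeps the memory after the cue is removed. Let
$$
K=3L+8,\qquad \eta=\frac{2K}{13\,U\tau_{\rm fac}},\qquad \sigma=U+\eta+\frac{(1-1/\tau_{\rm rec})^L+T}{\eta}. \tag{12}
$$
For any $\tau_{\rm rec}$, the number $\sigma$ can be made arbitrarily small: choose $U$ and $\eta$, then $L$ and $T$, and solve for $\tau_{\rm fac}$. Given $\ell>0$, consider the following cycle of $K$ steps:

1. a pause, one ping, and a *recall step* with $\theta=0$;
2. a pause, two pings, and a step with $\theta=-\eta\ell$;
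3. a pause, two pings, and a step with $\theta=\eta\ell$.

While the cue is being presented, the recall step is replaced by a cue step.

**Theorem 2.** *Let $0<\alpha<1$. There are positive constants $\ell,\rho_0,\sigma_0,C$, depending only on $\alpha$, such that the following holds with high probability over the patterns. Take any parameters with $\sigma\le\sigma_0$, any initial state, any $\nu$, and any cue that differs from $\epsilon^\nu$ in at most $\rho_0N$ entries. Present the cue during at least $CU^{-1}\log(1/\eta)$ cycles and then remove it. At $T=0$, the state at every later recall step differs from $\xi^\nu$ in at most $C\sigma^2N$ neurons. At $T>0$ the same holds, with high probability over the noise, up to time $e^{\sqrt N/C}$.*

The error fraction is thus arbitrarily small for parameters independent of $N$. Recall is *exact* if $C\sigma^2N<1$. For instance, at $T=0$ and $\tau_{\rm rec}=1$ this is achieved by a cycle of eleven steps, with $U$ and $\eta$ of order $N^{-1/2}$.

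The proof shows that the synapses perform a perturbed subgradient descent towards a sharp minimum (compare Polyak, 1969) of an $\ell^1$ decoding cost, of the kind used by Candès and Tao (2005).

*Proof.* By Lemma 1 we may assume that $\|\Xi\|\le3\sqrt N$ and that part (c) holds. Put
$$
\ell=\lambda/52,\qquad \rho_0=(\lambda/63)^2 .
$$
For $T>0$, assume also that $|\zeta(t)|\le2\sqrt N$. The logistic law has variance $\pi^2/3<4$ and satisfies a Poincaré inequality. This assumption therefore fails with probability exponentially small in $\sqrt N$ at each step (Ledoux, 2001), and a union bound covers the stated time. The rest of the proof is deterministic.

*One cycle.* Put $r_i=(1-u_i)/\eta$. By (3) and (12),
$$
r_i(t+1)=\Big[1-\frac{13U\eta}{2K}-Us_i(t)\Big]r_i(t)+\frac{13U}{2K}.
$$
If neuron $i$ fires $n_i\in\{5,6,7,8\}$ times during a cycle, then over that cycle
$$
r_i^{\rm new}=[1-n_iU+O(U\sigma)]\,r_i+\tfrac{13}2U+O(U\sigma), \tag{13}
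$$
uniformly in $K$. Initially $0\le r_i\le1/\eta$, and $13/(2n_i)\in[0.81,1.3]$. For small $\sigma$, after $O(U^{-1}\log(1/\eta))$ cycles all the $r_i$ lie in $[3/4,3/2]$, and they stay there. From now on $r$ denotes the value at the start of a cycle. Within the cycle each entry changes by $O(U)$.

By (2) and (5), a first ping transmits $y_i=1-\eta r_i+O(\eta\sigma)$, and a second ping transmits $y_i=\eta r_i+O(\eta\sigma)$. Define
$$
M=\Xi^{\mathsf T}(\mathbf 1-r)/N,\qquad g=\Xi M=-Wr.
$$
The fields read by the three finite thresholds, noise included, are then $\eta(g+e^0)$, $-\eta(g+e^+)$ and $-\eta(g+e^-)$, where $|e^0|,|e^\pm|=O(\sigma\sqrt N)$. Let $s_i^0$ be the state at the recall or cue step. Then
$$
\psi_i:=n_i-\tfrac{13}2=s_i^0+\mathbb 1\{g_i+e_i^+<\ell\}+\mathbb 1\{g_i+e_i^-<-\ell\}-\tfrac32, \tag{14}
$$
and (13) gives
$$
M^{\rm new}=M+U\Big[\frac1N\Xi^{\mathsf T}(r_i\psi_i)_{i\le N}-\frac{13}2M\Big]+O(U\sigma), \tag{15}
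$$
with the error measured in Euclidean norm. Note that $|M|\le3/2$ and $|M^{\rm new}-M|=O(U)$.

*Descent.* Let $z=M-\ell\,\mathbf e_\nu$, where $\mathbf e_\nu$ is the $\nu$th coordinate vector, and let $d=\Xi z=g-\ell\epsilon^\nu$. Let $\mathcal B=\{i:s_i^0\ne\xi_i^\nu\}$, and suppose that $|\mathcal B|\le\rho_0N$.

If $i\notin\mathcal B$ and $|d_i|>|e_i^+|+|e_i^-|$, then $\psi_i$ and $d_i$ have opposite signs. Indeed, by (14):

- for $\xi_i^\nu=1$, both indicators vanish if $d_i>0$, and the first equals $1$ if $d_i<0$;
- for $\xi_i^\nu=0$, the second indicator vanishes if $d_i>0$, and both equal $1$ if $d_i<0$.

For these neurons $r_i\psi_id_i\le-\frac38|d_i|$, while for all neurons $r_i\psi_id_i\le\frac94|d_i|$. By Lemma 1(c) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\frac1N\sum_ir_i\psi_id_i&\le-\frac3{8N}\sum_i|d_i|+\frac{21}{8N}\Big[\sum_{i\in\mathcal B}|d_i|+\sum_i(|e_i^+|+|e_i^-|)\Big]\\
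&\le-\frac{3\lambda}8|z|+\frac{63}8\sqrt{\rho_0}\,|z|+O(\sigma)=-\frac\lambda4|z|+O(\sigma).
\end{aligned}
$$
Also $-\frac{13}2z\cdot M\le\frac{13}2\ell|z|=\frac\lambda8|z|$. Since $U\le\sigma$, (15) yields
$$
|z^{\rm new}|^2\le|z|^2-U\big(\lambda|z|/4-C_1\sigma\big)
$$
for a constant $C_1\ge1$. Distinguishing whether or not $|z|\ge8C_1\sigma/\lambda$, we obtain
$$
|z^{\rm new}|\le\max\{|z|-\lambda U/16,\;C_2\sigma\}. \tag{16}
$$

*Persistence.* While the cue is presented, $|\mathcal B|\le\rho_0N$ by assumption. By (16), $|z|\le C_2\sigma$ after $O(1/U)$ further cycles. Once the cue is removed, $i\in\mathcal B$ implies $|d_i+e_i^0|\ge\ell$. If $|z|\le C_2\sigma$, then
$$
|\mathcal B|\le|d+e^0|^2/\ell^2\le C\sigma^2N\le\rho_0N,
$$
provided that $\sigma_0$ is small. Hence (16) applies again, and the bound propagates to every later cycle. ∎

One may ask whether the drive alone is responsible for these results. The mean-field solution shows that it is not. It also explains the restriction on the load in Theorem 2.

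**Theorem 3.** *Fix $\alpha>0$, $\rho\in(0,1/2]$, $T>0$, the synaptic parameters, a drive and a time $t$, all independent of $N$. Start at rest with a random cue. Estimate $\xi_i^1$ by $\mathcal O(s_i(1),\dots,s_i(t))$, where $\mathcal O:\{0,1\}^t\to\{0,1\}$, and let $\mathcal E$ be the lower limit of the expected fraction of errors.*

(a) *Suppose that depression is removed ($x_j\equiv1$), and that either $F_j$ is a common constant or $U+1/\tau_{\rm fac}\le1$. If $\mathcal O$ is nondecreasing, for example the last state or a thresholded spike count, then*
$$
\mathcal E\ge\rho\,\Phi(-1/\sqrt\alpha).
$$

(b) *In the full model with $\alpha>1$, every $\mathcal O$ has $\mathcal E\ge2\rho\,\Phi(-1/\sqrt{\alpha-1})$.*

*Proof.* Extend $\mathcal O$ multilinearly to $[0,1]^t$, which preserves monotonicity. By (6) and Lemma 2, it suffices to bound $\mathbb E|\mathcal O-\xi|$ for the neuron (7), where $\xi=(1+\epsilon)/2$, uniformly in $\vartheta$. The spike train of this neuron is a function of $c$, $\zeta$ and the input $V=\epsilon m+Z$.

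(a) The assumptions make $y(n)$ a nondecreasing function of the neuron's spike train. We claim that $R\ge0$ and $m\ge0$ entrywise, and that all spikes are nondecreasing in $V$ and $c$. Suppose that $m(r)\ge0$ and that row $r$ of $R$ is nonnegative for all $r<n$. The same rows of $B=\sum_kR^k$ are then nonnegative. By (7), $s(n)$ and $y(n)$ are nondecreasing in $V$ and $c$, so row $n$ of $R$ is nonnegative. Also $m(n)\ge0$, because the earlier inputs and the cue are stochastically larger when $\epsilon=1$. This proves the claim.

By the Cauchy–Schwarz inequality, $Q\succeq mm^{\mathsf T}$. We may therefore write
$$
Z=\sqrt\alpha\,G\,Bm+Z^\circ,
$$
where $G$ is standard normal and independent of the Gaussian process $Z^\circ$. We have $Bm\ge m\ge0$ entrywise. On the event $\epsilon G\le-1/\sqrt\alpha$, it follows that $\epsilon(V-Z^\circ)\le m-Bm\le0$ at all times.

Let $\pi_\pm$ be the expected value of $\mathcal O$ for input $Z^\circ$ and cue $\pm1$. On that event, and given $\epsilon$ and $c$, monotonicity makes the expected error at least $1-\pi_c$ if $\epsilon=1$, and at least $\pi_c$ if $\epsilon=-1$. Each pair $(\epsilon,c)$ has probability at least $\rho/2$. Hence
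$$
\mathbb E|\mathcal O-\xi|\ge\Phi(-1/\sqrt\alpha)\,\frac\rho2\sum_{c=\pm}[(1-\pi_c)+\pi_c]=\rho\,\Phi(-1/\sqrt\alpha).
$$

(b) We bound a signal-to-noise ratio recursively, in the spirit of Celentano et al. (2020). Let $\gamma_n$ be the least constant such that $(a\cdot m)^2\le\gamma_n\,a^{\mathsf T}\Sigma a$ for all $a$ supported on times $0,\dots,n$, and put $\gamma_{-1}=0$. If $\gamma_{n-1}<\infty$, there is a linear combination $G$ of $Z(0),\dots,Z(n-1)$ with $\mathbb EG^2=\gamma_{n-1}$ and $\mathbb E[GZ(r)]=m(r)$ for $r<n$.

Gaussian integration by parts gives $\mathbb E[Gy(r)]=(Rm)(r)$ for $r\le n$. Thus $B^{-1}m=\operatorname{Cov}(\epsilon-G,y)$ on these times, and
$$
(a\cdot m)^2=\operatorname{Cov}(\epsilon-G,\,a^{\mathsf T}By)^2\le\frac{1+\gamma_{n-1}}\alpha\,a^{\mathsf T}\Sigma a.
$$
By induction, $\gamma_n\le1/(\alpha-1)$ for all $n$. The Gaussian laws of $V$ given $\epsilon=1$ and $\epsilon=-1$ therefore have total variation distance at most $1-2\Phi(-1/\sqrt{\alpha-1})$. Since each pair $(\epsilon,c)$ has probability at least $\rho/2$, every estimate based on $(V,c,\zeta)$ has error at least $2\rho\,\Phi(-1/\sqrt{\alpha-1})$. ∎

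## 4 Conclusion

We have shown that, under a common threshold drive, slow facilitation competing with depression lets a Hebbian network of ordinary binary neurons carry out any local algorithm of the form (9). No other neuron or synapse model within that class can extract more from the same weights in a fixed number of steps. A short rhythm is already enough to cancel the crosstalk once per cycle, from good cues, at every load below one. This gives a strong form, for the driven network, of the observation of Torres et al. (2007) that dynamic synapses improve retrieval during short intervals. With static or purely facilitating synapses, under the conditions of Theorem 3, an error floor remains at every positive load.

The constructions use exactly balanced patterns, the Hebbian self-couplings, low noise and accurately set thresholds. They do not change the known results for the undriven network. We have not determined whether slow depression alone could replace the two mechanisms, nor what happens at $\alpha=1$. It would be of particular interest to know how much of the effect survives when the rhythm is generated by an inhibitory population and the synaptic parameters take physiological values.
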